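\documentclass[11pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\e}{\varepsilon}
\newcommand{\pr}{\textnormal{Pr}}

\begin{document}

\title[Dimension reduction for algebraic varieties]
{Dimension reduction for the approximation of data by algebraic varieties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that a random projection of a finite set $\F\subset\R^N$ is well approximated by an algebraic variety of dimension $k$ and degree $D$. We prove that $\F$ is then well approximated by a variety of dimension $k$ and larger degree, with bounds that depend neither on $N$ nor on the number of points. For exact fits and almost every projection to $\R^r$, $r>k$, degree $O_{k,r}(D^{r/(r-k)})$ suffices, and this exponent is sharp. For arbitrary data and a Gaussian projection to $\R^{k+1}$, with probability $1-\delta$, the degree and the least squares error increase by factors polynomial in $(D+1)^{k+1}/\delta$. In dimension $O\big(\e^{-2}((k+1)\log(D+1)+\log\frac1{\e\delta})\big)$ the error increases only by a factor $1+\e$, for a degree that is bounded but not explicit.
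\end{abstract}

\maketitle

\section{Introduction}

Fitting a low dimensional model to points $\F=\{f_1,\dots,f_m\}\subset\R^N$ becomes harder as $N$ grows, and one would like to work with a projection $A\F\subset\R^r$ instead. Aldroubi, Anastasio, Cabrelli and Molter \cite{AACM} studied this for the model of \cite{ACM}, a union of $l$ subspaces of dimension $k$. If the data lies exactly on such a union, they showed that almost every projection to $\R^{k+1}$ reveals it. For noisy data they obtained an additive error bound, with $r$ depending on $l$, on $m$ and on the rank of the data.

A union of $l$ subspaces is an algebraic variety of degree at most $l$, a fact that underlies the algebraic approach to subspace clustering \cite{VMS}. General varieties also allow curvature and singularities, and they are used as data models in their own right \cite{BKSW,OWNB}. We ask whether dimension reduction is possible for this whole class.

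A good model for $\F$ projects to a good model for $A\F$. The difficulty is the converse, because a projection can create algebraic structure. Any $D(D+3)/2$ points in the plane lie on a curve of degree $D$, while such a curve in $\R^N$ contains at most $2D$ linearly independent points. With noise there is a further problem. A variety may have different features at unboundedly many scales, and the size of a defining polynomial does not control the distance to the variety uniformly.

In this article we show that a random projection creates only a bounded amount of structure. For exact data we determine the worst case loss in degree, up to a constant depending on $k$ and $r$ (Theorem \ref{T-exact}). Our main result (Theorem \ref{T-noise}) is that \emph{dimension $k+1$ suffices in the presence of noise as well}. The error bound is multiplicative, nothing is assumed about the data, and the losses in degree and in error are independent of $m$ and $N$. No smaller dimension can work, since $\R^k$ is itself a variety of dimension $k$ and degree one. We then deduce a Johnson--Lindenstrauss theorem for varieties, with error factor $1+\e$ and with $r$ logarithmic in $D$ (Theorem \ref{T-JL}).

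In all three results the model in $\R^N$ is allowed a larger degree than the model in $\R^r$. For fixed $r$ this cannot be avoided.

\section{Preliminaries}

A \emph{variety} is the common zero set in $\C^N$ of a family of polynomials. It may be reducible. Its dimension is the largest dimension of an irreducible component, and its degree is the sum of the degrees of the components. We use four standard facts.

\begin{enumerate}
\item[(V1)] $\deg(V\cap V')\le\deg V\deg V'$ (B\'ezout's inequality, \cite{Hei}).
\item[(V2)] The Zariski closure of an affine image of $V$ has no larger dimension or degree than $V$. A variety of degree $D$ is the common zero set of polynomials of degree at most $D$ \cite{Hei}.
\item[(V3)] Let $V$ be irreducible of dimension $d$. Let the polynomial $q$ and the polynomial map $p$ have degree at most $s$, where $s\ge1$ and $q\not\equiv0$ on $V$. Then the closure of $(p/q)(V\setminus\{q=0\})$ is irreducible, of dimension at most $d$ and degree at most $s^d\deg V$. (Cut the image by a general affine subspace of complementary dimension, pull back the equations, and use (V1).)
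\item[(V4)] If $\dim V\le k$, the restrictions to $V$ of the polynomials of degree at most $s$ form a space of dimension at most $\binom{s+k}{k}\deg V$ \cite{Cha}.
\end{enumerate}

Throughout, $k\ge0$ and $D\ge1$ are integers and $d(\cdot,\cdot)$ is the Euclidean distance. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

\begin{definition}
Let $\V_{k,D}(\R^N)$ be the collection of nonempty sets $V\cap\R^N$, where $V$ is a variety with $\dim V\le k$ and $\deg V\le D$. For $\F=\{f_1,\dots,f_m\}\subset\R^N$ put
$$e_{k,D}(\F)=\inf_{V\in\V_{k,D}(\R^N)}\sum_{j=1}^m d^2(f_j,V),$$
and let $\deg_k(\F)$ be the least $D$ such that a member of $\V_{k,D}(\R^N)$ contains $\F$.
\end{definition}

Let $Z\in\V_{k,D}(\R^r)$. By (V2), $Z$ is the zero set of one real polynomial of degree at most $2D$. If $r>k$, it is also contained in the zero set of a nonzero real polynomial of degree at most $D$. By (V4) with $s=1$, it lies in a linear subspace of dimension at most $(k+1)D$. In particular, the standard basis $\mathcal E_m$ of $\R^m$ satisfies
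\begin{equation}\label{basis}
e_{k,D}(\mathcal E_m)\ge m-(k+1)D.
\end{equation}

We call $A\in\R^{r\times N}$ \emph{Gaussian} if its entries are independent $\mathcal N(0,1/r)$ variables. Write $f_j=v_j+n_j$, with the $v_j$ on a nearly optimal variety. By (V2), $e_{k,D}(A\F)\le\sum_j|An_j|^2$. Hence, for Gaussian $A$ and $0<\e<1$,
\begin{equation}\label{easy}
\E\,e_{k,D}(A\F)\le e_{k,D}(\F),\qquad
\pr\big(e_{k,D}(A\F)>(1+\e)e_{k,D}(\F)\big)\le e^{-c\e^2r}.
\end{equation}

The functions $d(\cdot,Z)$ form a separable family under locally uniform convergence. So the infimum defining $e_{k,D}(A\F)$ may be restricted to a fixed countable family of sets $Z$. We always choose nearly optimal sets from this family, which settles questions of measurability.

\section{Main results}

\subsection{The ideal case: data on a variety}

The following lemma recovers each data point from its projection by a rational formula.

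\begin{lemma}\label{L-diff}
Let $\F\subset\R^N$ be finite. Almost every $A\in\R^{r\times N}$ has the following property. If $\F'\subset\F$, $1\le b\le r$, and $P$ is a real polynomial of degree at most $s$ vanishing on $A\F'$, then there is a polynomial map $p:\R^r\to\R^N$ of degree at most $s$ with
$$\partial_bP(Af)\,f=p(Af)\qquad\text{for all }f\in\F'.$$
\end{lemma}

\begin{proof}
Fix $\F'$ and $s$. The matrix that evaluates polynomials of degree at most $s$ on $A\F'$ depends polynomially on $A$. For almost every $A$ its rank is maximal, hence locally constant, and we may require this for all $\F'$ and $s$ at once. Near such an $A$ the kernel varies smoothly. So for each $H\in\R^{r\times N}$ there is a smooth family $P_t$ of polynomials of degree at most $s$, with $P_0=P$, such that $P_t$ vanishes on $(A+tH)\F'$. Differentiating at $t=0$ gives
$$\nabla P(Af)\cdot Hf=-\dot P_0(Af),\qquad f\in\F'.$$
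Taking for $H$ the matrix with a single $1$ in position $(b,i)$ gives the $i$th coordinate of $p$.
\end{proof}

\begin{theorem}\label{T-exact}
Let $\F\subset\R^N$ be finite and let $r>k$. For almost every $A\in\R^{r\times N}$,
$$\deg_k(A\F)\le\deg_k(\F)\le(k+1)(r+1)^k\,\deg_k(A\F)^{r/(r-k)}.$$
\end{theorem}

\begin{proof}
The first inequality is (V2). For the second, take $A$ as in Lemma \ref{L-diff}, and let $Z\supset A\F$ be a variety with $\dim Z\le k$ and degree $D=\deg_k(A\F)$. Put $s=\lceil rD^{1/(r-k)}\rceil$. Then
$$\binom{s+r}{r}\Big/\binom{s+k}{k}\ge(1+s/r)^{r-k}>D.$$
By (V4), a nonzero polynomial of degree at most $s$ vanishes on $Z$. Its real or imaginary part is a nonzero real polynomial $P_*$ vanishing on $A\F$.

We claim that, for every irreducible variety $Y\subset\C^r$ of dimension $d$, the set $\F'=\{f\in\F:Af\in Y\}$ lies on a variety of dimension at most $d$ and degree at most $(d+1)s^d\deg Y$. We use induction on $d$ and may assume that $\F'\neq\emptyset$.

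Among the nonzero partial derivatives of $P_*$ that vanish on $A\F'$, including $P_*$ itself, let $P$ have maximal order. It is not constant. By maximality, some $q=\partial_bP$ does not vanish identically on $A\F'$, and so $q\not\equiv0$ on $Y$. By Lemma \ref{L-diff} and (V3), the points $f\in\F'$ with $q(Af)\ne0$ lie on a variety of dimension at most $d$ and degree at most $s^d\deg Y$. The other points project into $Y\cap\{q=0\}$. This set is empty if $d=0$. Otherwise it has dimension less than $d$ and degree at most $s\deg Y$, so the induction hypothesis covers these points with degree at most $ds^{d}\deg Y$. This proves the claim.

Summing over the components of $Z$ gives $\deg_k(\F)\le(k+1)s^kD$. Finally, $s\le(r+1)D^{1/(r-k)}$.
\end{proof}

The exponent cannot be lowered for any $k$ and $r$.

\begin{proposition}\label{P-sharp}
Let $r>k$, $n\ge1$ and $m=n^r$. Then $\deg_k(\mathcal E_m)\ge n^r/(k+1)$, while $\deg_k(A\mathcal E_m)\le(2rn)^{r-k}$ for almost every $A\in\R^{r\times m}$.
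\end{proposition}

\begin{proof}
The first assertion follows from \eqref{basis}. On the grid $\{1,\dots,n\}^r$, polynomials of degree at most $2rn$ can take arbitrary values and gradients, by tensor product Hermite interpolation. This is a full rank condition, so it holds for almost every $m$-tuple of points, and hence for the columns of almost every $A$. For $i\le r-k$, choose $P_i$ with value $0$ and gradient equal to the $i$th basis vector at every column. By the implicit function theorem, each column lies on a $k$-dimensional component of $\{P_1=\dots=P_{r-k}=0\}$. Now apply (V1).
\end{proof}

\subsection{The non-ideal case: arbitrary data}

The proof above gives no estimate for noisy data, because ranks are unstable and $\partial_bP$ may be arbitrarily small. Nevertheless the reduction to dimension $k+1$ is stable. Let
$$W=\binom{D+k+1}{k+1}\le(D+1)^{k+1}$$
be the dimension of the space of polynomials of degree at most $D$ on $\R^{k+1}$. The results of this subsection are proved in Section \ref{proofs}.

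\begin{theorem}\label{T-noise}
There is an absolute constant $c$ with the following property. Let $0<\delta<1$, $K=(W/\delta)^c$ and $D'=\lceil D^kK\rceil$. If $\F\subset\R^N$ is any finite set and $A\in\R^{(k+1)\times N}$ is Gaussian, then with probability at least $1-\delta$,
$$\frac1K\,e_{k,D'}(\F)\le e_{k,D}(A\F)\le\frac2\delta\,e_{k,D}(\F).$$
\end{theorem}

We deduce this from a stronger statement, which controls each point separately and only assumes something about $W$ points at a time.

\begin{definition}
Let $A\in\R^{(k+1)\times N}$ be Gaussian and $0<\delta<1$. Positive numbers $\tau_1,\dots,\tau_m$ are \emph{$\delta$-feasible} for $\F$ if the following holds for every choice of $W$ indices, repetitions allowed. With probability at least $\delta$, some nonzero real polynomial of degree at most $D$ has a real zero within distance $\tau_j$ of $Af_j$ for each chosen index $j$.
\end{definition}

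\begin{theorem}\label{T-point}
If $\tau_1,\dots,\tau_m$ are $\delta$-feasible for $\F$, there is $V\in\V_{k,D_0}(\R^N)$, with $D_0\le D^k(W/\delta)^c$, such that
$$d(f_j,V)\le(W/\delta)^c\,\tau_j\qquad\text{for every }j.$$
Moreover, $V$ lies in a linear subspace of dimension less than $W$.
\end{theorem}

With more rows, the loss in the error can be made arbitrarily small.

\begin{theorem}\label{T-JL}
Let $0<\e,\delta<1/2$ and
$$r\ge C\e^{-2}\Big((k+1)\log(D+1)+\log\frac1{\e\delta}\Big).$$
There is $D'$, depending only on $k,D,r,\e,\delta$, such that for every finite $\F\subset\R^N$ and Gaussian $A\in\R^{r\times N}$, with probability at least $1-\delta$,
$$(1-\e)\,e_{k,D'}(\F)\le e_{k,D}(A\F)\le(1+\e)\,e_{k,D}(\F).$$
\end{theorem}

The last result shows that both losses in Theorem \ref{T-noise} must grow polynomially with $D$. It also shows that $r$ must grow with $D$ in Theorem \ref{T-JL}.

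\begin{proposition}\label{P-lower}
Fix $r>k$ and $D$. Suppose that $K$ and $D'$ are such that $e_{k,D'}(\F)\le Ke_{k,D}(A\F)$ with probability at least $1/2$, for every $N$, every finite $\F\subset\R^N$ and Gaussian $A\in\R^{r\times N}$. Then $K\ge c_rD^{2/(r-k)}$ and $D'\ge c_rD^{r/(r-k)}$, where $c_r>0$ depends only on $r$.
\end{proposition}

\section{Proofs}\label{proofs}

\subsection{Background and supporting results}

Markov's inequality for polynomials states that, on an interval $I$, a real polynomial $h$ of degree at most $n$ satisfies $\max_I|h'|\le2n^2|I|^{-1}\max_I|h|$.

\begin{lemma}\label{L-one}
Let $h$ be a real polynomial in one variable, of degree at most $n$.
\begin{enumerate}
\item[(a)] If the random variable $t$ has a density bounded by $\beta$, then $\pr(|h'(t)|>\lambda|h(t)|)\le2\beta n^2/\lambda$ for all $\lambda>0$.
\item[(b)] If $h\not\equiv0$ and $h(0)=0$, then $\{t\in[0,S]:|h(t)|\le2S|h'(t)|\}$ has measure at least $S/(4n^2)$.
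\end{enumerate}
\end{lemma}

\begin{proof}
For (a) we may assume $h\not\equiv0$. Since $h'/h=\sum_i(t-\zeta_i)^{-1}$, where the $\zeta_i$ are the complex roots, the event forces $t$ to lie within $n/\lambda$ of a root.

For (b), normalize so that $\max_{[0,S]}|h|=1$, and let $E\subset[0,S]$ be the set where $|h'|\ge1/(2S)$. The required inequality holds on $E$. By Markov's inequality, $1\le\int_0^S|h'|\le\frac12+2n^2|E|/S$.
\end{proof}

We also use the following facts about Vapnik--Chervonenkis (VC) dimension.

\begin{enumerate}
\item[(C1)] Suppose a family of sets is indexed by $u$ real parameters, and membership of each point is decided by a Boolean formula in $s$ polynomial inequalities of degree at most $n$ in the parameters. Then its VC dimension is at most $2u\log_2(8ens)$ \cite{GJ}. By quantifier elimination, every semialgebraic family has finite VC dimension.
\item[(C2)] For a family of VC dimension at most $v$, where $v\ge1$, and a probability measure $\nu$, there is a set of at most $C(v/\theta)\log(2v/\theta)$ points that meets every member of measure at least $\theta$ \cite{HW}.
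\item[(C3)] For such a family, the largest difference between $\nu$ and the empirical measure of $n$ independent samples has expectation at most $C\sqrt{v/n}$ \cite[Section 8.3]{Ver}.
\end{enumerate}

The next two lemmas are needed only for Theorem \ref{T-JL}.

\begin{lemma}\label{L-semi}
A semialgebraic set $X\subset\R^n$ of dimension at most $k$ lies in a variety of dimension at most $k$, whose degree is bounded in terms of the complexity of a first order formula defining $X$. Here complexity means the length of the formula and the degrees of its polynomials, with arbitrary real coefficients.
\end{lemma}

\begin{proof}
We may assume $n>k$. The projection of $X$ onto any $k+1$ coordinates has empty interior. By quantifier elimination \cite{BCR}, it has a quantifier free description of bounded complexity. The product of the nonzero polynomials in that description vanishes on it. Take the common zero set of these products, over all choices of coordinates. On each of its components any $k+1$ coordinates are algebraically dependent, so its dimension is at most $k$. Its degree is bounded by (V1).
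\end{proof}

\begin{lemma}\label{L-cone}
Let $0<\e,\eta\le1/2$, let $r\ge C\e^{-2}(k+1+\log(D/\eta))$, and let $A\in\R^{r\times N}$ be Gaussian. Each of the following holds with probability at least $1-\eta$.
\begin{enumerate}
\item[(a)] For fixed $V\in\V_{k,D}(\R^N)$ and $u\in\R^N$,
$$(1-\e)|u-v|\le|A(u-v)|\le(1+\e)|u-v|\qquad\text{for all }v\in V.$$
\item[(b)] For fixed $Z\in\V_{k,D}(\R^r)$, $y\in\R^r$ and $w\in\R^N$,
$$d^2(y+Aw,Z)\ge(1-\e)\big(d^2(y,Z)+|w|^2\big).$$
\end{enumerate}
\end{lemma}

\begin{proof}
By (V3), applied to $(v,t)\mapsto t(v-u)$, the unit vectors pointing from $u$ to $V$ lie on a variety of dimension at most $k+1$ and degree at most $2^{k+1}D$.

Let $X$ be an irreducible variety of dimension $d$, and let $c_d$ be the volume of the unit ball of $\C^d$. The volume of $X$ in a ball of radius $R$ is at most $c_dR^{2d}\deg X$, and it is at least $c_dR^{2d}$ if the center is on $X$ (Lelong's monotonicity formula, see \cite{Chi}). So a $\gamma$-separated subset of $X$ in the unit ball has at most $(1+2/\gamma)^{2d}\deg X$ points. By Dudley's inequality, our set of unit vectors has Gaussian width at most $C\sqrt{k+1+\log D}$. Part (a) now follows from the matrix deviation inequality \cite[Sections 8.1 and 9.1]{Ver}.

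For (b), note that $Aw$ is a standard Gaussian vector multiplied by $|w|/\sqrt r$. Apply the width bound to the unit vectors from $y$ to $Z$. By Gaussian concentration, with probability at least $1-\eta$ we have $|Aw|^2\ge(1-\e/2)|w|^2$ and $\langle Aw,z-y\rangle\le\frac\e2|w||z-y|$ for all $z\in Z$. Expanding $|y+Aw-z|^2$ gives (b).
\end{proof}

\subsection{Proof of Theorems \ref{T-point} and \ref{T-noise}}

In this subsection $r=k+1$, except in Lemma \ref{L-event}. The plan is to build a rational map from $W-1$ randomly chosen and slightly perturbed data points. We show that this map accounts for one further point with noticeable probability, and then that boundedly many such maps account for all the points.

Note that $W\ge2$ and $r,D<W$. Put
\begin{gather*}
n=DW,\qquad S=2^{10}n^4W,\qquad \lambda=64W^4n^4/\delta,\\
\kappa_1=64Sn^2rW,\qquad\kappa=3W\lambda^2\kappa_1.
\end{gather*}
Each of these numbers is at most $(W/\delta)^c$.

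\begin{definition}
A \emph{chart} is a tuple $\omega=(T,v,b,P,p)$. Here $T\in\R^{r\times N}$, $v\in\R^r$, $1\le b\le r$, and $P:\R^r\to\R$ and $p:\R^r\to\R^N$ are polynomial of degree at most $D$. Write $q=\partial_bP$ and $\psi=p/q$. The chart \emph{captures} a pair $(x,\tau)\in\R^N\times(0,\infty)$ if, at $y=Tx+\tau v$, we have $q(y)\ne0$ and
\begin{equation}\label{capture}
|P(y)|\le\kappa\tau|q(y)|,\qquad|x-\psi(y)|\le\kappa\tau,\qquad|\partial_b\psi(y)|<\kappa.
\end{equation}
\end{definition}

The image of $\psi$ may have dimension $k+1$, and $P$ need not have a real zero near $y$. Even so, the captured points are close to one variety of dimension $k$.

\begin{lemma}\label{L-chart}
If a chart $\omega$ captures some pair, there is $V_\omega\in\V_{k,6D^{k+2}}(\R^N)$ such that $d(x,V_\omega)\le3D^2\kappa^2\tau$ for every pair $(x,\tau)$ captured by $\omega$.
\end{lemma}

\begin{proof}
Let $\Lambda=|q\,\partial_bp-p\,\partial_bq|^2-\kappa^2q^4$. The inequality $\Lambda(y)<0$ holds exactly when $q(y)\ne0$ and $|\partial_b\psi(y)|<\kappa$. Since some pair is captured, $Q=Pq\Lambda$ is a nonzero polynomial. Its degree is at most $6D$.

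Let $\Gamma\subset\C^r\times\C^N$ be the Zariski closure of the graph of $\psi$. It is irreducible of dimension $k+1$. Applying (V3) to $y\mapsto(qy,p)/q$ shows that $\deg\Gamma\le D^{k+1}$. Hence $\Gamma\cap\{Q(y)=0\}$ has dimension at most $k$ and degree at most $6D^{k+2}$. Let $V_\omega$ be the set of real points in the closure of its projection to $\C^N$.

Let $(x,\tau)$ be captured, with $y$ as in \eqref{capture}. If $P(y)=0$, then $\psi(y)\in V_\omega$ and we are done. Otherwise move from $y$ parallel to the $b$th axis, in the direction in which $|P|$ decreases. As long as $Q\ne0$, neither $P$ nor $\partial_bP$ vanishes, so $|P|$ keeps decreasing. By Markov's inequality, the length of such a segment is at most $2D^2|P(y)/q(y)|\le2D^2\kappa\tau$. So we reach a first zero $y^*$ of $Q$ within this distance.

Before $y^*$ we have $\Lambda<0$. Thus $\psi$ is $\kappa$-Lipschitz along the segment and has a limit $x^*\in\R^N$ at $y^*$. Then $(y^*,x^*)\in\Gamma$, so $x^*\in V_\omega$, and $|x-x^*|\le\kappa\tau+2D^2\kappa^2\tau$.
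\end{proof}

For $y=(y_1,\dots,y_W)\in(\R^r)^W$, let $\Phi(y)$ be the determinant of the matrix that evaluates the $W$ monomials of degree at most $D$ at $y_1,\dots,y_W$. This is a nonzero polynomial, of degree at most $D$ in each $y_a$ and of total degree at most $n$. It vanishes if all the $y_a$ are zeros of one nonzero polynomial of degree at most $D$. We write $\partial_{a,b}$ for the derivative in the $b$th coordinate of $y_a$.

\begin{lemma}\label{L-key}
Let $\tau_1,\dots,\tau_W$ be $\delta$-feasible for $x_1,\dots,x_W\in\R^N$. Let $A$ be Gaussian, $t$ uniform on $[0,S]$, and $\xi_1,\dots,\xi_W$ standard Gaussian vectors in $\R^r$, all independent. Put
$$y_a=Ax_a+t\tau_a\xi_a.$$
For $a\le W$ and $b\le r$ let $\omega_{a,b}=(A,t\xi_a,b,P,p)$, where $P$ and $p$ are obtained from
$$\Phi\qquad\text{and}\qquad-\sum_{a'\ne a}(\partial_{a',b}\Phi)\,x_{a'}$$
by fixing every argument $a'\neq a$ at $y_{a'}$. Then, with probability at least $\delta/(16n^2)$, some $\omega_{a,b}$ captures $(x_a,\tau_a)$.
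\end{lemma}

\begin{proof}
Let $M(y)=\max_{a,b}\tau_a|\partial_{a,b}\Phi(y)|$.

\smallskip
\emph{Step 1: $\Phi$ is sensitive to the perturbation.} We show that
\begin{equation}\label{sens}
\pr\big(t\ge1\text{ and }|\Phi(y)|\le\kappa_1M(y)\big)\ge\frac{\delta}{8n^2}.
\end{equation}
With probability at least $\delta$, the matrix $A$ admits points $z_a$ with $|z_a-Ax_a|\le\tau_a$ and $\Phi(z)=0$. Fix such $A$ and $z$, and put $y_a'=z_a+t\tau_a\xi_a$. For almost every $\xi$, the polynomial $t\mapsto\Phi(y')$ is nonzero and vanishes at $0$. By Lemma \ref{L-one}(b), with probability at least $1/(4n^2)$,
$$|\Phi(y')|\le2S\,\|\xi\|_1\,M(y'),$$
where $\|\xi\|_1$ is the sum of the absolute values of all $rW$ coordinates of $\xi$.

Each of the events $\|\xi\|_1>32n^2rW$ and $t<32n^2W$ has probability at most $1/(32n^2)$. Given $t\ge32n^2W$, the vectors $y$ and $y'$ are Gaussian with the same covariance. Their total variation distance is at most $\sqrt W/t\le1/(32n^2)$. So the event in \eqref{sens} has conditional probability at least $1/(4n^2)-3/(32n^2)\ge1/(8n^2)$, which proves \eqref{sens}.

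\smallskip
\emph{Step 2: $\Phi$ is not too sensitive to anything.} Let $\{u_i\}$ be an orthonormal basis of the span of the $x_a$, and define the polynomial maps
$$R_b=\sum_{a=1}^W(\partial_{a,b}\Phi)\,x_a.$$
Consider the inequalities
\begin{align}
|\langle R_b(y),u_i\rangle|&\le\lambda|\Phi(y)|,\label{insens1}\\
\tau_a|\partial_{a,b}\Psi(y)|&\le\lambda|\Psi(y)|,\qquad\Psi=\partial_{a,b}\Phi\ \text{ or }\ \Psi=\langle R_b,u_i\rangle,\label{insens2}
\end{align}
for all $a,b,i$. There are at most $rW(W+2)\le2W^3$ of them.

The quantity $\langle R_b(y),u_i\rangle$ is the derivative of $\Phi(y)$ with respect to $(Au_i)_b$. This variable is independent of the other variables that determine $y$, and its density is at most $W$. Similarly, given $A$, $t\ge1$ and the other coordinates of $\xi$, the $b$th coordinate of $y_a/\tau_a$ has density at most $1$. By Lemma \ref{L-one}(a), the probability that $t\ge1$ and one of the inequalities fails is at most
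$$2W^3\cdot\frac{2Wn^2}{\lambda}=\frac{\delta}{16n^2}.$$

\smallskip
\emph{Step 3.} With probability at least $\delta/(16n^2)$, the event in \eqref{sens} and all the inequalities of Step 2 hold. Almost surely $\Phi(y)\ne0$, and then $M(y)>0$. Let $(a,b)$ attain the maximum in $M(y)$. For the chart $\omega_{a,b}$ we have $M(y)=\tau_a|q(y_a)|$, so $q(y_a)\neq0$ and
$$|P(y_a)|=|\Phi(y)|\le\kappa_1\tau_a|q(y_a)|.$$
As functions of the $a$th argument, $R_b=qx_a-p$, that is, $\psi=x_a-R_b/q$. By \eqref{insens1},
$$|x_a-\psi(y_a)|\le W\lambda\,\frac{|\Phi(y)|}{|q(y_a)|}\le W\lambda\kappa_1\tau_a.$$
By \eqref{insens2} and the quotient rule,
$$|\partial_b\psi(y_a)|\le\frac{2\lambda}{\tau_a}\,\frac{|R_b(y)|}{|q(y_a)|}\le2W\lambda^2\kappa_1<\kappa.$$
So \eqref{capture} holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-point}]
\emph{Reduction to $N<W$.} In Lemma \ref{L-key}, $\psi(y_a)$ is a linear combination of the $x_{a'}$ with $a'\ne a$. So among any $W$ of the vectors $f_j/\tau_j$, one is within distance $\kappa$ of the span of the others.

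Choose $W$ of these vectors that span a parallelepiped of maximal volume. If this volume is zero, let $U$ be the span of $\F$. Otherwise remove a vector that is within $\kappa$ of the span of the others, and let $U$ be that span. By maximality, no $f_j/\tau_j$ is farther from $U$ than the removed vector. In both cases $\dim U<W$ and $d(f_j,U)\le\kappa\tau_j$ for all $j$.

Let $f_j'$ be the orthogonal projection of $f_j$ onto $U$. Since $\E|A(f_j-f_j')|^2\le\kappa^2\tau_j^2$, the numbers $(1+\kappa\sqrt{2W/\delta})\tau_j$ are $(\delta/2)$-feasible for the points $f_j'$. The restriction of $A$ to $U$ is Gaussian. After changing $c$, it therefore suffices to prove the theorem when $N<W$.

\smallskip
\emph{One chart captures many points.} Let $\mu$ be any probability measure on $\{1,\dots,m\}$. Draw $j_1,\dots,j_W$ independently from $\mu$, and apply Lemma \ref{L-key} to the points $f_{j_a}$ with tolerances $\tau_{j_a}$. For some fixed $(a,b)$, the chart $\omega_{a,b}$ captures $(f_{j_a},\tau_{j_a})$ with probability at least
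$$\theta=\frac{\delta}{16n^2rW}.$$
This chart is independent of $j_a$. Hence some chart captures a set of indices of $\mu$-measure at least $\theta$.

\smallskip
\emph{Few charts capture all points.} Only finitely many sets of indices can be captured. By the minimax theorem, there is a finitely supported probability measure $\nu$ on charts such that, for each $j$, the set
$$\mathcal R_j=\{\omega:\omega\text{ captures }(f_j,\tau_j)\}$$
has $\nu$-measure at least $\theta$.

For a given chart, capturing $(x,\tau)$ is a conjunction of three polynomial inequalities of degree at most $4D$ in the $N+1\le W$ variables $(x,\tau)$. By (C1), the family $\{\mathcal R_j\}$ has VC dimension at most $CW\log(2D)$. By (C2), some set of at most $(W/\delta)^c$ charts meets every $\mathcal R_j$. The union of the corresponding sets $V_\omega$ from Lemma \ref{L-chart} has the required properties.
\end{proof}

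The next lemma passes from total errors to individual tolerances.

\begin{lemma}\label{L-event}
Let $r\ge k+1$, let $A\in\R^{r\times N}$ be Gaussian, and suppose that the event $\Omega=\{e_{k,D}(A\F)<\rho\}$ has probability at least $\delta/2$. Then there are sets $Z_A\in\V_{k,D}(\R^r)$, depending measurably on $A$, and positive numbers $\tau_j$ such that
$$\sum_j\tau_j^2\le\rho,\qquad\E\big[d^2(Af_j,Z_A)\mid\Omega\big]\le\tau_j^2.$$
Moreover, there is $V_0\in\V_{k,D_0}(\R^N)$, contained in a subspace of dimension less than $W$, with $d(f_j,V_0)\le K_0\tau_j$ for all $j$. Here $D_0\le D^k(W/\delta)^c$ and $K_0=\sqrt r\,(W/\delta)^c$.
\end{lemma}

\begin{proof}
On $\Omega$ choose $Z_A$ with $\sum_jd^2(Af_j,Z_A)<\rho$, and elsewhere put $Z_A=\{0\}$. The conditional expectations have sum less than $\rho$, so the $\tau_j$ exist.

Fix $W$ indices. Conditionally on $\Omega$, with probability at least $1/2$ all of them satisfy $d(Af_j,Z_A)\le\sqrt{2W}\tau_j$. The first $k+1$ rows of $A$, multiplied by $\sqrt{r/(k+1)}$, form a Gaussian matrix. The corresponding image of $Z_A$ lies in a member of $\V_{k,D}(\R^{k+1})$. Hence the numbers $\sqrt{2rW}\tau_j$ are $(\delta/4)$-feasible, and Theorem \ref{T-point} applies.
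\end{proof}

\begin{proof}[Proof of Theorem \ref{T-noise}]
By \eqref{easy}, the right inequality fails with probability at most $\delta/2$. Choose $c$ so that $D'\ge D_0$ and $K>K_0^2$, with $D_0$ and $K_0$ as in Lemma \ref{L-event} for $r=k+1$. If the left inequality failed with probability at least $\delta/2$, then $\rho=e_{k,D'}(\F)/K$ would be positive. The lemma would give $e_{k,D'}(\F)\le K_0^2\rho<e_{k,D'}(\F)$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{T-JL} and Proposition \ref{P-lower}}

In this subsection, \emph{bounded} means bounded in terms of $k,D,r,\e,\delta$.

\begin{proof}[Proof of Theorem \ref{T-JL}]
By \eqref{easy}, the right inequality fails with probability at most $\delta/2$. For the left one, we show that, for a bounded $D'$ and every $\rho>0$,
\begin{equation}\label{goal}
\pr\big(e_{k,D}(A\F)<\rho\big)\ge\delta/2\quad\Longrightarrow\quad e_{k,D'}(\F)\le(1+C\e)\rho.
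\end{equation}
The theorem follows as in the previous proof, after dividing $\e$ by a constant.

Take $Z_A$, $\tau_j$, $V_0$, $D_0$ and $K_0$ from Lemma \ref{L-event}. Put $t_j=(1+\e)\tau_j$ and $\eta=\e\delta/2$. Since $1-(1+\e)^{-2}\ge\e$, we have
\begin{equation}\label{often}
\pr\big(d(Af_j,Z_A)\le t_j\big)\ge\eta\qquad\text{for every }j.
\end{equation}
Since $\log D_0\le C((k+1)\log(D+1)+\log(1/\delta))$, our assumption on $r$ allows us to apply Lemma \ref{L-cone} to $V_0$ and to each $Z_A$, with failure probability $\eta/4$.

\smallskip
\emph{Claim. For every probability measure $\mu$ on $\{1,\dots,m\}$ there is a variety of dimension at most $k$ and bounded degree, whose set $V$ of real points satisfies $d^2(f_j,V)\le(1+C\e)\tau_j^2$ on a set of indices of $\mu$-measure at least $\eta/4$.}
\smallskip

The Claim implies \eqref{goal}. Indeed, start with $\mu_0(j)$ proportional to $\tau_j^2$, and apply the Claim repeatedly to $\mu_0$ conditioned on the indices not yet covered. After a bounded number of rounds, these have $\mu_0$-measure at most $\e/K_0^2$. For them we use $d(f_j,V_0)\le K_0\tau_j$. The union of $V_0$ and all the varieties obtained has error at most $(1+C\e)\sum_j\tau_j^2$. It remains to prove the Claim.

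\smallskip
\emph{Step 1: outside a subspace of bounded dimension, $Z_A$ cannot exploit $A$.} For a matrix $B\in\R^{r\times N}$ and $Z\in\V_{k,D}(\R^r)$, let
$$g(B,Z)=\mu\{j:d(Bf_j,Z)\le t_j\}.$$
Let $\hat g(B,Z)$ be the corresponding frequency in a sample of $n_1$ independent indices drawn from $\mu$, independently of $A$. The sets $\{(y,t):d(y,Z)\le t\}$ belong to a semialgebraic family that depends only on $r$ and $D$. By (C1) and (C3), there is a bounded $n_1$ such that
$$\E\sup_Z|g(B,Z)-\hat g(B,Z)|\le\eta/4\qquad\text{for every fixed }B.$$

Let $U$ be the span of $V_0$ and the sampled points, so that $\dim U\le W+n_1$. Let $\tilde A$ be an independent copy of $A$, and let $A'$ agree with $A$ on $U$ and with $\tilde A$ on $U^\perp$. Given the sample, $A'$ is Gaussian, so $A'$ is independent of the sample. Also $\hat g(A',Z_A)=\hat g(A,Z_A)$, and this has expectation at least $\eta$ by \eqref{often}. Therefore $\E\,g(A',Z_A)\ge3\eta/4$. Fix a sample, and with it $U$, for which this holds conditionally.

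Write $f_j=u_j+w_j$ with $u_j\in U$ and $w_j\perp U$. Then $A'f_j=Au_j+\tilde Aw_j$. Apply Lemma \ref{L-cone}(b) to $\tilde A$, conditionally on $A$, and Lemma \ref{L-cone}(a) to $A$. With probability at least $\eta/4$ over $A$ and $j\sim\mu$, we obtain both
\begin{gather}
d^2(Au_j,Z_A)+|w_j|^2\le t_j^2/(1-\e),\label{split}\\
(1-\e)|u_j-v|\le|A(u_j-v)|\le(1+\e)|u_j-v|\qquad(v\in V_0).\label{term}
\end{gather}
Fix $A$ for which the set $J$ of indices satisfying both conditions has $\mu(J)\ge\eta/4$, and write $Z=Z_A$.

\smallskip
\emph{Step 2: lifting $Z$.} Since $J\neq\emptyset$, \eqref{term} shows that $A$ is a proper map on $V_0$. For $z\in Z$, the points $v\in V_0$ that minimize $|z-Av|$ therefore form a nonempty compact set. Let $\sigma(z)$ be the lexicographically least of them, in orthonormal coordinates on $U$, and put $h(z)=|z-A\sigma(z)|$. Let $\mathcal N$ be an $\e/(3K_0)$-net, of bounded size, in the ball of radius $5/\e$ in $U$. Define
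$$X=V_0\cup\{\sigma(z)+h(z)x:\ z\in Z,\ x\in\mathcal N\}\subset U.$$
Apart from $V_0$, this is a finite union of semialgebraic images of $Z$. So $X$ has dimension at most $k$, and it is defined by a formula of bounded complexity. By Lemma \ref{L-semi}, it lies in a variety of dimension at most $k$ and bounded degree. It suffices to show that $d^2(f_j,X)\le(1+C\e)t_j^2$ for $j\in J$.

Let $z\in Z$ be nearest to $Au_j$, and put $a=|Au_j-z|$. By \eqref{split}, $a\le2t_j$. Since $V_0\subset U$, we have $d(u_j,V_0)\le K_0\tau_j$. So \eqref{term} gives
$$h(z)\le a+K_0t_j\le3K_0t_j,\qquad|u_j-\sigma(z)|\le\frac{a+h(z)}{1-\e}.$$
If $h(z)\le\e t_j$, then $d(u_j,X)\le(a+\e t_j)/(1-\e)$. If $h(z)>\e t_j$, then $(u_j-\sigma(z))/h(z)$ has norm at most $5/\e$. Approximating this vector by a point of $\mathcal N$ gives $d(u_j,X)\le\e t_j$. In both cases, by \eqref{split},
$$d^2(f_j,X)=d^2(u_j,X)+|w_j|^2\le(1+C\e)t_j^2.$$
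This proves the Claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P-lower}]
Take $\F=\mathcal E_m$, so that $A\F$ consists of $m$ independent Gaussian points. There are $D$ points in $\R^{r-k}$ whose mean squared distance from a Gaussian vector with covariance $I/r$ is at most $C_rD^{-2/(r-k)}$ \cite[Theorem 6.2]{GL}. Their product with $\R^k$ belongs to $\V_{k,D}(\R^r)$. By the law of large numbers, $e_{k,D}(A\F)\le2C_rmD^{-2/(r-k)}$ with probability tending to one as $m\to\infty$. Comparison with \eqref{basis} gives the bound on $K$.

For the bound on $D'$, let $n=\lfloor D^{1/(r-k)}/(2r)\rfloor$. We may assume $n\ge1$, since otherwise $D$ is bounded in terms of $r$. Take $m=n^r$. By Proposition \ref{P-sharp}, $e_{k,D}(A\F)=0$ almost surely. So $e_{k,D'}(\F)=0$, and \eqref{basis} gives $D'\ge n^r/(k+1)$.
\end{proof}

\section{Conclusions and related work}

We have shown that $k+1$ random measurements of each point suffice to decide whether a data set is close to a $k$-dimensional variety of low degree, up to losses independent of $m$ and $N$. Proposition 3.3 of \cite{AACM} is the model for this statement. It treats exact unions of subspaces, where there is no loss.

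Multiplicative guarantees for piecewise linear models are known from several sources. Makarychev, Makarychev and Razenshteyn \cite{MMR} reduce clustering with $D$ centers, which is the case $k=0$, to dimension $O(\e^{-2}\log(D/\e))$ without adding centers. Kerber and Raghvendra \cite{KR} and Charikar and Waingarten \cite{CW} treat flats and unions of flats. Since a variety of degree $D$ spans at most $(k+1)D$ dimensions, the sketches of Cohen, Elder, Musco, Musco and Persu \cite{CEMMP} preserve $e_{k,D}$ in dimension $O((k+1)D/\e^2)$, with no change of degree. This is the best earlier bound that we know for general varieties. At the price of a larger degree, Theorem \ref{T-JL} is logarithmic in $D$, and the dimension in Theorem \ref{T-noise} does not involve $D$ at all.

For curved models, the work that we know starts from a given manifold or variety. It shows that a projection preserves that set or allows its recovery \cite{BW,BGMV,Kam,ZK}, and Lemma \ref{L-cone} is of this kind. Our hypotheses concern only the projected data, and the variety in $\R^N$ has to be constructed. The question of whether arbitrary data is near a manifold is studied in \cite{FMN}, with additive error and under bounds on volume and reach.

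Several of our tools have earlier sources. Differentiating an equation with respect to the projection is Kronecker's device for parametrizing a known variety, see \cite{GLS}. Lemma \ref{L-diff} applies it to an interpolating polynomial. The exponent in Proposition \ref{P-sharp} is familiar from the polynomial method \cite{Wal}. Lemma \ref{L-one}(a) is an elementary form of the relative anticoncentration used by Kane \cite{Kan}. The combination of the minimax theorem with $\e$-nets follows Alon and Kleitman \cite{AK}.

Our results have limitations. In the noisy case they compare optimal errors, and we make no claim about running time. The variety constructed in $\R^N$ need not be a union of subspaces, even when the model in $\R^r$ is one. We do not know the best exponents in Theorem \ref{T-noise}, nor whether $D'$ can be taken polynomial in $D$ in Theorem \ref{T-JL}.

\begin{thebibliography}{99}

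\bibitem{AACM} A. Aldroubi, M. Anastasio, C. Cabrelli and U. Molter, \emph{A dimension reduction scheme for the computation of optimal unions of subspaces}, Sampl. Theory Signal Image Process. 10 (2011).

\bibitem{ACM} A. Aldroubi, C. Cabrelli and U. Molter, \emph{Optimal non-linear models for sparsity and sampling}, J. Fourier Anal. Appl. 14 (2008).

\bibitem{AK} N. Alon and D. Kleitman, \emph{Piercing convex sets and the Hadwiger--Debrunner $(p,q)$-problem}, Adv. Math. 96 (1992).

\bibitem{BW} R. Baraniuk and M. Wakin, \emph{Random projections of smooth manifolds}, Found. Comput. Math. 9 (2009).

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{BGMV} P. Breiding, F. Gesmundo, M. Micha{\l}ek and N. Vannieuwenhoven, \emph{Algebraic compressed sensing}, arXiv:2108.13208.

\bibitem{BKSW} P. Breiding, S. Kali\v{s}nik, B. Sturmfels and M. Weinstein, \emph{Learning algebraic varieties from samples}, Rev. Mat. Complut. 31 (2018).

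\bibitem{Cha} M. Chardin, \emph{Une majoration de la fonction de Hilbert et ses cons\'equences pour l'interpolation alg\'ebrique}, Bull. Soc. Math. France 117 (1989).

\bibitem{CW} M. Charikar and E. Waingarten, \emph{The Johnson--Lindenstrauss lemma for clustering and subspace approximation: from coresets to dimension reduction}, arXiv:2205.00371.

\bibitem{Chi} E. M. Chirka, \emph{Complex Analytic Sets}, Kluwer, 1989.

\bibitem{CEMMP} M. Cohen, S. Elder, C. Musco, C. Musco and M. Persu, \emph{Dimensionality reduction for $k$-means clustering and low rank approximation}, STOC 2015.

\bibitem{FMN} C. Fefferman, S. Mitter and H. Narayanan, \emph{Testing the manifold hypothesis}, J. Amer. Math. Soc. 29 (2016).

\bibitem{GLS} M. Giusti, G. Lecerf and B. Salvy, \emph{A Gr\"obner free alternative for polynomial system solving}, J. Complexity 17 (2001).

\bibitem{GJ} P. Goldberg and M. Jerrum, \emph{Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers}, Machine Learning 18 (1995).

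\bibitem{GL} S. Graf and H. Luschgy, \emph{Foundations of Quantization for Probability Distributions}, Lecture Notes in Math. 1730, Springer, 2000.

\bibitem{HW} D. Haussler and E. Welzl, \emph{$\e$-nets and simplex range queries}, Discrete Comput. Geom. 2 (1987).

\bibitem{Hei} J. Heintz, \emph{Definability and fast quantifier elimination in algebraically closed fields}, Theoret. Comput. Sci. 24 (1983).

\bibitem{Kam} Y. Kaminski, \emph{Projective variety recovery from unknown linear projections}, arXiv:2504.16771.

\bibitem{Kan} D. Kane, \emph{The correct exponent for the Gotsman--Linial conjecture}, Comput. Complexity 23 (2014).

\bibitem{KR} M. Kerber and S. Raghvendra, \emph{Approximation and streaming algorithms for projective clustering via random projections}, arXiv:1407.2063.

\bibitem{MMR} K. Makarychev, Y. Makarychev and I. Razenshteyn, \emph{Performance of Johnson--Lindenstrauss transform for $k$-means and $k$-medians clustering}, STOC 2019.

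\bibitem{OWNB} G. Ongie, R. Willett, R. Nowak and L. Balzano, \emph{Algebraic variety models for high-rank matrix completion}, ICML 2017.

\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\bibitem{VMS} R. Vidal, Y. Ma and S. Sastry, \emph{Generalized principal component analysis (GPCA)}, IEEE Trans. Pattern Anal. Mach. Intell. 27 (2005).

\bibitem{Wal} M. Walsh, \emph{The polynomial method over varieties}, Invent. Math. 222 (2020).

\bibitem{ZK} Y. Zhang and J. Kileel, \emph{Covering number of real algebraic varieties and beyond: improved bounds and applications}, arXiv:2311.05116.

\end{thebibliography}

\end{document}
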